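# What Counterfactuals Can Be Tested with a Bounded Number of Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Shpitser and Pearl characterized the counterfactual probabilities that are determined by exact knowledge of all experimental distributions. We characterize those that can be estimated from a number of experimental units that does not depend on the domain sizes of a given set of variables. The criterion is graphical and can be checked in polynomial time. It covers nested and conditional queries under fixed, sequential and interleaved designs. When it holds, $O(1/\varepsilon^2)$ units give accuracy $\varepsilon$, even if the given variables are continuous. When it fails, the number of units required is infinite or grows at least polynomially with the domain size. The Shpitser–Pearl criterion is the case in which the given set is empty.

## 1 Introduction

A claim about what would have happened to a patient under two different treatments cannot be checked on that patient. It can sometimes be checked on a population, by combining several trials with the assumptions recorded in a causal diagram [Pearl, 2000]. An investigator planning such trials needs to know whether they can settle the claim, and how many subjects they will need.

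The first question was answered in [Shpitser & Pearl, 2007], [Shpitser & Pearl, 2008]. There a counterfactual is called testable if its probability is identifiable from the diagram and the collection $P_*$ of all interventional distributions. The main theorem says that the only obstruction is a conflict of values inside one C-component of the counterfactual graph. Later work extended identification to nested counterfactuals and arbitrary collections of experiments [Correa, Lee, & Bareinboim, 2021], to counterfactual data obtainable by additional physical actions [Raghavan & Bareinboim, 2025], [Raghavan & Bareinboim, 2026], and to diagrams known up to Markov equivalence [Park & Lee, 2026]. These identification criteria treat the input distributions as exactly known.

An identifying formula, however, sums over variables that the query leaves unspecified. If one of them is a genotype or a medical history, the sum may have far more terms than there are subjects. For treatment effects in observational studies, this is known to prevent uniform estimation [Robins & Ritov, 1997], [Zeng et al., 2024]. For experiments, [Acharya et al., 2018] bound the cost of learning all of $P_*$, with bounds that grow with the domains. To our knowledge, no criterion has been given for deciding which counterfactuals avoid this growth.

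In this paper we give such a criterion. Choose any set $\mathbf R$ of *rich* variables, on whose domain sizes the number of subjects must not depend. Call an edge of the counterfactual graph a *rich arc* if it leaves a rich variable whose value the query leaves unspecified. After factors common to the numerator and denominator of the query are cancelled, the query is testable exactly when no *block* contains a conflict. The blocks depend on what the experimenter may do.

| Design | Interventions are chosen | Blocks | Units needed if a block has a conflict |
|---|---|---|---|
| fixed | in advance | connected components of bidirected edges and rich arcs | $\Omega(D^{1/3})$ |
| sequential | between subjects | strongly connected components of bidirected edges and rich arcs | $\Omega(D^{1/2})$ |
| interleaved | while subjects are under way | C-components | no number suffices |

Here $D$ bounds the domain sizes of the rich variables. For $\mathbf R=\emptyset$ the three kinds of blocks coincide, and we recover the theorem of Shpitser and Pearl. The last row strengthens that theorem: every identifiable counterfactual can be estimated by an interleaved design at a cost independent of all domains. The first two rows determine when this remains possible with ordinary trials. The proofs do not rely on earlier completeness results.

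## 2 Notation and Definitions

Let $G$ be an acyclic causal diagram on a finite set $\mathbf V$. A *model* for $G$ gives each $V\in\mathbf V$ a domain and a function of the parents of $V$ and of some exogenous variables. The exogenous variables are mutually independent. Two functions may share one only if their variables are joined by a bidirected edge. Inserting the exogenous arguments into the function of $V$ leaves a random function $F_V$ of its parents, the *mechanism* of $V$. Domains are finite unless we say otherwise.

We write counterfactual variables as terms. A *$V$-term* is either a *constant*, meaning a named value of $V$, or a *compound* expression $V(t_1,\dots,t_p)$, where $t_1,\dots,t_p$ are terms for the parents of $V$. A compound term is evaluated by applying $F_V$ to the values of its arguments. For instance, if $X\to M\to Y$ and $X\to Y$, then the factual $X$ is $X()$, the variable $Y_x$ is $Y(x,M(x))$, and the nested counterfactual $Y_{x,M_{x'}}$ is $Y(x,M(x'))$. Repeated subterms are stored once, so this translation has polynomial size.

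A *counterfactual event* is a finite conjunction of equations $t=c$, where $t$ is a term and $c$ is a constant of the same variable. A *query* is an expression $P(\gamma\mid\delta)$ in two such events, with $\delta$ possibly empty. Distinct constants denote distinct values, and domains always contain the constants in the query. The query is *identifiable* if, for every choice of finite domains, any two models with the same $P_*$ and with $P(\delta)>0$ give it the same value.

A *unit* is an independent draw of the exogenous variables. Within a unit, each variable is processed once, after its parents. It is either set to a chosen value, or left to its mechanism and recorded. The natural value of a variable that has been set is not seen. The experimenter knows $G$ and the domains, and may randomize.

**Definition 1 (designs)** *A design is* fixed *if all interventions are chosen before any data are seen. It is* sequential *if units are run one after another, and the whole intervention on each unit is chosen from the records of earlier units. It is* interleaved *if each step, in whichever unit, may depend on everything recorded so far.*

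Each class contains the preceding one.

**Definition 2 (uniform testability)** *Let $\mathbf R\subseteq\mathbf V$. A query $P(\gamma\mid\delta)$ is* testable uniformly in $\mathbf R$ *by a class of designs if, for all $\varepsilon,\eta\in(0,1)$ and all finite domains for $\mathbf V\setminus\mathbf R$, there is an $N$ with the following property. For all finite domains for $\mathbf R$, some design in the class, with at most $N$ units, estimates the query to within $\varepsilon$ with probability at least $2/3$ in every model with these domains and with $P(\delta)\ge\eta$.*

## 3 The Counterfactual Graph and Its Blocks

We use a version of the counterfactual graph of [Shpitser & Pearl, 2007] that also handles nested terms. Duplicate nodes are merged by congruence closure [Nelson & Oppen, 1980]. A similar closure is used in [Park & Lee, 2026].

Let $\mathcal T$ be the set of subterms of the equations in $\gamma$. Let $\equiv$ be the smallest equivalence relation on $\mathcal T$ that contains these equations and relates $V(s_1,\dots,s_p)$ to $V(t_1,\dots,t_p)$ whenever $s_i\equiv t_i$ for all $i$. When $\gamma$ holds, equivalent terms have equal values. We call $\gamma$ *inconsistent* if two distinct constants are equivalent. In that case $P(\gamma)=0$.

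Suppose $\gamma$ is consistent. For $t\in\mathcal T$, put $[t]=c$ if $t$ is equivalent to a constant $c$. Otherwise $t=V(t_1,\dots,t_p)$, and we put $[t]=V([t_1],\dots,[t_p])$.

Then $[s]=[t]$ if and only if $s\equiv t$. This is clear if either class contains a constant. Within a class without a constant, any two terms are connected by applications of the congruence rule alone, so their arguments are pairwise equivalent. The claim follows by induction along a topological order of $G$.

**Definition 3 (counterfactual graph)** *Each compound $t=V(t_1,\dots,t_p)$ in $\mathcal T$ gives a* node *$\alpha=V([t_1],\dots,[t_p])$ of $G_\gamma$, with* output *$\mathrm{out}(\alpha)=[t]$. The node is* pinned *if its output is a constant. Otherwise $\mathrm{out}(\alpha)=\alpha$, and the node is* free. *There is an* arc *$\alpha\to\beta$ if $\alpha$ is a free node that is an argument of $\beta$. There is a* link *between two distinct nodes if their variables are equal or are joined by a bidirected edge.*

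Terms giving the same node are equivalent, so outputs are well defined. Every argument of a node is a constant or a free node. A free node comes from a proper subterm of an equation, so it is an argument of some node. Hence a path of arcs leads from every free node to a pinned node.

The connected components under links are the *C-components*. We call the connected components under links and arcs together the *factors*. For a set $K$ of nodes, $\mathbf{var}(K)$ is the set of their variables. For a factor $K$, let $E_K$ be the event that every pinned node of $K$, evaluated as a term, equals its output.

**Lemma 1** *If $\gamma$ is consistent, then $\gamma$ holds exactly when all the events $E_K$ hold. These events are mutually independent.*

*Proof:* If $\gamma$ holds, induction shows that each $t\in\mathcal T$ has the value of $[t]$. A compound $t$ therefore has the value of its node, so every pinned node equals its output. Conversely, suppose every pinned node equals its output. By induction each compound $t$ has the value of its node, and hence of $[t]$. For an equation $t=c$ of $\gamma$ we have $[t]=c$, so $\gamma$ holds.

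The event $E_K$ depends only on the mechanisms of $\mathbf{var}(K)$. Different factors have disjoint sets of variables with no bidirected edge between them, so they share no exogenous variable. □

Now let $\gamma\wedge\delta$ be consistent. Two factors are *equal* if they have the same nodes with the same outputs. Let $\mathcal K_+$ consist of the factors of $G_{\gamma\wedge\delta}$ that are not factors of $G_\delta$. Let $\mathcal K_-$ consist of the factors of $G_\delta$ that are not factors of $G_{\gamma\wedge\delta}$. We call the members of these two sets the *residual factors*. By Lemma 1, whenever $P(\delta)>0$,

$$P(\gamma\mid\delta)=\frac{\prod_{K\in\mathcal K_+}P(E_K)}{\prod_{K\in\mathcal K_-}P(E_K)}.\tag{1}$$

**Definition 4 (conflict)** *A node of variable $V$* labels *$V$ with its output, and labels each parent of $V$ with the corresponding argument. Two nodes* conflict *if they give some variable different labels.*

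In particular, distinct nodes of the same variable always conflict.

**Definition 5 (blocks)** *An arc is* rich *if the variable of its tail is in $\mathbf R$. Links may always be traversed in both directions. Rich arcs may be traversed in both directions for fixed designs, forwards only for sequential designs, and not at all for interleaved designs. Other arcs may not be traversed. The* blocks *are the classes of mutually reachable nodes.*

Every block is a union of C-components and lies within one factor.

$$X\to Y,\qquad X\to Z,\qquad W_1\to Z,\qquad W_2\to Y,\qquad W_1\leftrightarrow Y,\qquad W_2\leftrightarrow Z$$

Figure 1: The edges of a diagram on which the three classes of designs differ.

In Fig. 1, let $\gamma$ be $Y_x=1\wedge Z_{x'}=1$. The graph $G_\gamma$ has free nodes for $W_1,W_2$ and pinned nodes for $Y,Z$. The pinned nodes conflict at $X$. They lie in different C-components, $\{W_1,Y\}$ and $\{W_2,Z\}$, and

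$$P(\gamma)=\sum_{w_1,w_2}P_{x,w_2}(w_1,Y=1)\,P_{x',w_1}(w_2,Z=1).$$

If $\mathbf R=\{W_1\}$, the conflict lies within a block for fixed designs only. If $\mathbf R=\{W_1,W_2\}$, it also lies within a block for sequential designs.

## 4 Estimation of Counterfactual Queries

Our algorithm assigns one unit to each block and copies rich values from one unit to another. The remaining unspecified values are guessed and then checked. Copying extends the idea of setting a mediator to a random draw from its distribution under another treatment [Didelez, Dawid, & Geneletti, 2006].

The procedures appear in Fig. 2. For a set $\mathcal K$ of factors, $\Lambda(\mathcal K)$ is the product of the domain sizes over its free nodes with variables outside $\mathbf R$. Empty products equal $1$.

> function **SIM**$(\mathcal K)$
> INPUT: factors of one counterfactual graph, with no conflict inside a block
> OUTPUT: a random bit
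>
> 1. For each free node with variable outside $\mathbf R$, draw an independent uniform *guess* from the domain of that variable.
> 2. Take a new unit for each block $B$. Record $\mathbf{var}(B)$ in this unit. Set each parent of $\mathbf{var}(B)$ outside $\mathbf{var}(B)$ according to its label in $B$:
>    - (a) if the label is a constant, to that constant;
>    - (b) if it is a free node with a guess, to that guess;
>    - (c) if it is any other free node, to the value recorded for that node in the unit of its own block.
> 3. Return $1$ if every pinned node shows its output and every guessed node shows its guess. Otherwise return $0$.
>
> function **TEST**$(\gamma,\delta,n)$
> INPUT: counterfactual events $\gamma,\delta$ and a number of repetitions $n$
> OUTPUT: an estimate of $P(\gamma\mid\delta)$, **UNDEFINED**, or **FAIL**
>
> 1. If $\delta$ is inconsistent, return **UNDEFINED**.
> 2. If $\gamma\wedge\delta$ is inconsistent, return $0$.
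> 3. If a block of a residual factor contains two conflicting nodes, return **FAIL**.
> 4. Let $\hat p_\pm$ be $\Lambda(\mathcal K_\pm)$ times the mean of $n$ runs of **SIM**$(\mathcal K_\pm)$. Return $\hat p_+/\hat p_-$, or $0$ if $\hat p_-=0$.

Figure 2: Estimation procedures for a given $G$, $\mathbf R$ and class of designs.

Consider the mediation query $P(Y_{x,M_{x'}}=y)$, with a covariate $C$ that is a parent of $M$ and $Y$. Let $C$ and $M$ be rich. The sequential blocks are single nodes. **SIM** records $c$ in one unit, records $m$ under $do(c,x')$ in a second, and records $Y$ under $do(c,x,m)$ in a third.

If we add $C\leftrightarrow Y$, the three nodes form one sequential block, and **TEST** fails. An interleaved design still works. It records $c$ in the first unit, pauses that unit, obtains $m$ from a second unit, and then resumes the first.

**Lemma 2** ***SIM**$(\mathcal K)$ is a design of the given class. It uses at most $|\mathbf V|$ units and returns $1$ with probability $\Lambda(\mathcal K)^{-1}\prod_{K\in\mathcal K}P(E_K)$.*

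*Proof:* Two nodes of the same variable would be linked and in conflict. So each variable has at most one node in $\mathcal K$, and there are at most $|\mathbf V|$ blocks. Labels agree within a block, so step 2 is well defined.

Case (c) arises only from a rich arc between different blocks. For fixed designs there is no such arc. For sequential designs the blocks are strongly connected components, so we can order them so that all such arcs point forwards. For interleaved designs we process the variables in topological order, treating each first in the unit where it has a node, if any.

For each variable $V$ with a node, let $F_V^*$ be the mechanism of $V$ in the unit of its block. Variables of different blocks share no exogenous variable. Hence the family $F^*$ has the same law as the corresponding mechanisms of a single unit.

Go through the nodes in topological order. Suppose each node before $\alpha$ has been recorded at its value under $F^*$ and has passed its check in step 3, if it has one. Consider a parent $W$ of the variable of $\alpha$, in the unit of the block $B$ containing $\alpha$. If $W\notin\mathbf{var}(B)$, step 2 sets $W$ to the value under $F^*$ of the corresponding argument of $\alpha$. If $W\in\mathbf{var}(B)$, that argument is the output of the node of $W$, because $B$ has no conflict. So $W$ again has this value. Therefore $\alpha$ is recorded at its value under $F^*$.

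It follows that **SIM** returns $1$ exactly when all the $E_K$ hold under $F^*$ and every guess equals the value of its node under $F^*$. The guesses are uniform and independent of $F^*$, so Lemma 1 gives the stated probability. □

**Theorem 1 (soundness)** *Suppose **TEST** reaches line 4. Let $\Lambda=\max\{\Lambda(\mathcal K_+),\Lambda(\mathcal K_-)\}$ and $n=\lceil 96\Lambda/(\eta\varepsilon^2)\rceil$. Then **TEST** uses at most $2|\mathbf V|n$ units. In every model with $P(\delta)\ge\eta$, its error is at most $\varepsilon$ with probability at least $2/3$. This remains true if the variables in $\mathbf R$ have arbitrary standard Borel domains and the functions are measurable.*

*Proof:* Let $p_+,p_-$ be the numerator and denominator of (1). Then $p_+\le p_-$ and $p_-\ge P(\delta)\ge\eta$. By Lemma 2, $\hat p_\pm$ has mean $p_\pm$ and variance at most $\Lambda p_-/n$. By Chebyshev's inequality, each estimate errs by more than $\varepsilon p_-/4$ with probability at most $1/6$. If neither does, then

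$$\left|\frac{\hat p_+}{\hat p_-}-\frac{p_+}{p_-}\right|\le\frac{|\hat p_+-p_+|+|\hat p_--p_-|}{\hat p_-}\le\frac{\varepsilon/2}{3/4}<\varepsilon .$$

Neither this argument nor Lemmas 1 and 2 used finiteness of the domains in $\mathbf R$. □

## 5 Completeness

We now show that when **TEST** fails, no design of the given class succeeds uniformly in $\mathbf R$. We construct two random models, indexed by $\theta\in\{0,1\}$, whose query values differ but whose experimental records are nearly indistinguishable. All sums of bits are modulo 2.

The query of Fig. 1 has a short direct proof, which gives a nearly tight bound.

**Lemma 3** *In Fig. 1, let $X,Y,Z$ be binary and let $W_1,W_2$ have $D$ values each. To estimate $P(Y_x=1,Z_{x'}=1)$ to within $1/8$, sequential designs need $\Omega(D/\log D)$ units, and $O(D)$ suffice. The same holds with $D=2^d$ if each $W_i$ is replaced by $d$ binary copies that inherit its edges and are pairwise joined by bidirected edges.*

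*Proof:* The upper bound is Theorem 1, with $W_1$ or its copies rich.

For the lower bound, let $U_1,U_2$ be uniform on $D$ values, and let $\varphi$ be a uniformly random $D\times D$ table of bits. Put $X=x$ and $W_i=U_i$. Let $Y=\varphi(U_1,W_2)$ if $X=x$, and let $Z=\varphi(W_1,U_2)+\theta$ if $X=x'$. In the other cases let $Y$ and $Z$ be $0$. The query is $0$ for $\theta=1$. For $\theta=0$ it tends to $1/2$ in probability as $D\to\infty$.

Each unit reads one entry of $\varphi$, through $Y$ or through $Z$. A history in which no entry is read through both has the same probability for both values of $\theta$.

Suppose there are $N\le D$ units, and put $h=\lceil\log_2D\rceil$. The probability that $U_1$ or $U_2$ takes some value in $h$ different units is at most $2D/h!=o(1)$. Until this happens, fewer than $h$ entries of any column have been read through $Z$. Given the past, a read through $Y$ has a uniform row independent of its column. It therefore meets such an entry with probability at most $h/D$. Reads through $Z$ are symmetric.

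The two laws of the record thus have total variation distance at most $Nh/D+o(1)$, which gives the lower bound. The argument also allows interventions on only some of the binary copies. □

So an identifiable conjunction of two events on $2d+3$ binary variables can require $\Omega(2^d/d)$ sequential units.

The general case has three steps. We first build models that differ on one factor. We then keep this difference from cancelling in (1). Finally we hide it from the experimenter. From here to Theorem 2, fix a residual factor $K$ and a block $B\subseteq K$ that contains a conflict.

### Parity models

This construction develops the parity counterexamples of [Shpitser & Pearl, 2007].

For fixed and sequential designs, call the rich arcs inside $B$ *coded*. For interleaved designs no arc is coded. Let $O(\alpha)$ be the set of coded arcs leaving $\alpha$, and call $\alpha$ a *sender* if $O(\alpha)\neq\emptyset$. Fix $\alpha_0\in B$. For each free node of $K$, choose as its *recipient* one node of which it is an argument.

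The domain of $V$ contains its constants, a new value $\bot$, and *packets* $(\alpha,b,r)$. Here $\alpha\in K$ is a free node of $V$, $b$ is a bit, and $r\in\{0,1\}^{O(\alpha)}$. The *symbol* of a constant is that constant, and the symbol of $(\alpha,b,r)$ is $\alpha$. Other values have no symbol.

The model $H^\theta$ has an exogenous fair bit $z_e$ for each link $e$ inside $B$, available to the variables at its ends. Each sender $\alpha$ has a private uniform vector $r_\alpha\in\{0,1\}^{O(\alpha)}$. For other nodes $r_\alpha$ is empty.

If the symbols of the parents of $V$ form the argument list of a node $\alpha\in K$ of $V$, we say that $V$ *executes* $\alpha$. Otherwise $V$ takes the value $\bot$. An executed node outside $B$ has *share* $0$. An executed node $\alpha\in B$ has share

$$\theta\cdot\mathbf 1[\alpha=\alpha_0]+\sum_{\text{links }e\text{ at }\alpha}z_e+\sum_{e\in O(\alpha)}r_\alpha(e)+\sum_{\text{coded }e\text{ into }\alpha}r^{\mathrm{in}}(e),\tag{2}$$

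where $r^{\mathrm{in}}(e)$ is coordinate $e$ of the packet received along $e$. Let $b_\alpha$ be the share of $\alpha$ plus the bits $b$ of those incoming packets whose nodes have recipient $\alpha$. If $\alpha$ is free, $V$ takes the value $(\alpha,b_\alpha,r_\alpha)$. If $\alpha$ is pinned, $V$ takes the value $\mathrm{out}(\alpha)$ when $b_\alpha=0$, and $\bot$ otherwise. This is a model for $G$.

**Lemma 4** *(a) $P(E_K)$ is positive in $H^0$ and zero in $H^1$. (b) Two conflicting nodes are never executed in the same experimental unit, however the other variables obtain their values.*

*Proof:* (a) When the nodes of $K$ are evaluated as terms, each is executed. Every $z_e$ and every $r_\alpha(e)$ occurs in exactly two shares, so the shares sum to $\theta$. Each free node passes its bit to exactly one recipient, so the bits of the pinned nodes also sum to $\theta$. The event $E_K$ says that all these bits vanish. This is impossible if $\theta=1$. If $\theta=0$, it happens whenever all exogenous bits vanish.

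(b) Distinct nodes executed in one unit belong to different variables. If both label $W$, then $W$ is a parent of the variable of at least one of them. So the value of $W$ has a symbol, and in particular is not $\bot$. By the definition of execution, this symbol equals both labels. □

### Preventing cancellation

For each factor $L$ of $G_{\gamma\wedge\delta}$ or $G_\delta$, we define a deterministic *canonical model* $C_L$. It plays the role of the canonical database of [Chandra & Merlin, 1977]. Give each free node of $L$ a new value of its own, and add this value to the domain of its variable. With free nodes read as these values, each node of $L$ defines a table entry that sends its arguments to its output. All other inputs, for all variables, are sent to $\bot$.

Define $C'_L$ in the same way from a disjoint supply of new values. The event $E_L$ holds in both models.

**Lemma 5** *(a) Suppose each variable uses its mechanism from $C_L$ or from $C'_L$, and the two ends of some arc of $L$ use different models. Then $E_L$ fails. (b) If $E_L$ holds in $C_{J}$ and $E_{J}$ holds in $C_L$, then the factors $J$ and $L$ are equal.*

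*Proof:* Canonical mechanisms return $\bot$ whenever an input is $\bot$. Every node of $L$ leads to a pinned node, so under such mechanisms $E_L$ fails if any node of $L$ evaluates to $\bot$.

(a) By induction, the only table entry that a node of $L$ can match is its own. So each free node evaluates to $\bot$ or to its own new value in the model its variable uses. The head of the given arc then matches no entry, and evaluates to $\bot$.

(b) In $C_J$, each node $\alpha\in L$ matches the entry of some node $\phi(\alpha)\in J$ of the same variable. The map $\phi$ preserves constant arguments, and it sends pinned nodes to pinned nodes with the same output. Where $\alpha$ has a free argument $\beta$, the node $\phi(\alpha)$ has the argument $\mathrm{out}(\phi(\beta))$. Define $\psi:J\to L$ symmetrically.

We show by induction that $\psi\phi(\alpha)=\alpha$. Let $\beta$ be a free argument of $\alpha$. Since $\psi\phi(\beta)=\beta$ is free, so is $\phi(\beta)$. Thus $\phi(\alpha)$ has argument $\phi(\beta)$ in that position, and $\psi\phi(\alpha)$ has argument $\beta$. Constants are preserved, so $\psi\phi(\alpha)=\alpha$.

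By symmetry $\phi$ is a bijection, and it sends free nodes to free nodes. A second induction on terms gives $\phi(\alpha)=\alpha$, with the same output. □

For each bidirected edge $V\leftrightarrow W$ within $\mathbf{var}(L)$, let $C_L^{VW}$ agree with $C_L$, except that when a shared fair coin shows heads, the mechanisms of both $V$ and $W$ become the constant $\bot$. Call all the models $C_L,C'_L,C_L^{VW}$ *background sources*. They return $\bot$ whenever an input is a packet, and they never produce packets. Let $H^\theta$ be one further source, numbered $0$.

Give the sources independent exogenous variables. In the *mixed model* $M^\theta(\xi)$, each variable $V$ privately selects source $j$ with probability $\xi_{V,j}$ and uses its mechanism from that source. This is again a model for $G$.

Let $p_L^\theta(\xi)$ be $P(E_L)$ in this model. Expanding over the selections of $\mathbf{var}(L)$, we regard $p_L^\theta$ as a real polynomial. It is homogeneous of degree one in each group $\xi_V=(\xi_{V,j})_j$ with $V\in\mathbf{var}(L)$, and it involves no other group.

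**Lemma 6** *Every $p_L^\theta$ is irreducible.*

*Proof:* The polynomial is nonzero, since $E_L$ holds in $C_L$. Its divisors are homogeneous in each group. A proper factorization would therefore split $\mathbf{var}(L)$ into nonempty sets $\mathbf A,\mathbf A'$, with one divisor depending on each. Let $\tau(j,j')$ be $P(E_L)$ when $\mathbf A$ uses source $j$ and $\mathbf A'$ uses source $j'$. The factorization gives

$$\tau(j,j)\,\tau(j',j')=\tau(j,j')\,\tau(j',j).$$

Since $L$ is connected, an arc or a link crosses the split. For an arc, take $j=C_L$ and $j'=C'_L$. The left side is $1$, and the right side is $0$ by Lemma 5(a). For a link between variables $V$ and $W$, take $j=C_L$ and $j'=C_L^{VW}$. The left side is $1/2$ and the right side is $1/4$. Both cases are contradictions. □

**Lemma 7** *For some $\xi$, the models $M^0(\xi)$ and $M^1(\xi)$ both have $P(\delta)>0$ and give different values to $P(\gamma\mid\delta)$.*

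*Proof:* If all coordinates of $\xi$ are positive, then every $p_L^\theta(\xi)$ is positive, and so is $P(\delta)$. Suppose the two query values agree for all such $\xi$. By (1),

$$\prod_{L\in\mathcal K_+}p_L^0\prod_{L\in\mathcal K_-}p_L^1=\prod_{L\in\mathcal K_+}p_L^1\prod_{L\in\mathcal K_-}p_L^0 .$$

Both sides are homogeneous of the same degree in each group $\xi_V$. The equality therefore extends from probability vectors to all positive vectors, and so is a polynomial identity.

The identity is symmetric in $\mathcal K_+$ and $\mathcal K_-$, so we may assume $K\in\mathcal K_+$. By Lemma 6 and unique factorization, $p_K^0$ is a nonzero scalar multiple of one of the polynomials on the right.

Suppose this polynomial is $p_L^1$ with $L\in\mathcal K_+$. Then $\mathbf{var}(L)=\mathbf{var}(K)$. Factors of one graph have disjoint sets of variables, so $L=K$. Letting every variable select source $0$ now contradicts Lemma 4(a).

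Otherwise it is $p_L^0$ with $L\in\mathcal K_-$. Letting every variable select $C_K$ shows that $E_L$ holds in $C_K$. Letting every variable select $C_L$ shows that $E_K$ holds in $C_L$. By Lemma 5(b), $K=L$. This contradicts the assumption that $K$ is residual. □

### Hiding the parity

Fix $\xi$ as in Lemma 7. The experimenter can read the vectors $r$ in the packets, and may learn $\theta$ from them. We use the large domains to conceal these vectors.

Let $\ell,m$ be positive integers. For each sender $\alpha$, choose a *password* $\pi_\alpha\in\{1,\dots,m\}$ and a *table* $s_\alpha:\{1,\dots,\ell\}\to\{0,1\}^{O(\alpha)}$, all independently and uniformly. They are chosen once and form part of the model.

In the *encoded model*, the packets of a sender $\alpha$ have the form $(\alpha,b,\pi,w)$, with $\pi\in\{1,\dots,m\}$ and a *serial number* $w\in\{1,\dots,\ell\}$. Such a packet *decodes* to $(\alpha,b,s_\alpha(w))$ if $\pi=\pi_\alpha$, and to $\bot$ otherwise. All other values decode to themselves.

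The private vector $r_\alpha$ is replaced by a private uniform serial number $w_\alpha$. Source $0$ decodes its inputs and proceeds as before, with $r_\alpha=s_\alpha(w_\alpha)$. For a sender it writes $(\alpha,b,\pi_\alpha,w_\alpha)$ in place of $(\alpha,b,r_\alpha)$. Background sources still return $\bot$ on packets. Lemma 4(b) remains valid, with symbols read after decoding.

Only the domains of rich variables have changed, and their sizes are $O(\ell m)$.

**Lemma 8 (encoding lemma)** *Let $k=|K|$, and fix a design of the given class with $N$ units. Let $Q^\theta$ be the law of its record in the encoded model, averaged over passwords and tables. The total variation distance between $Q^0$ and $Q^1$ is zero for interleaved designs, at most $kN^2/\ell$ for sequential designs, and at most $kN^2/\ell+kN/m$ for fixed designs.*

*Proof:* We compare both experiments with an ideal one, as in the H-coefficient method of [Patarin, 2008]. By conditioning on the experimenter's randomness, we may assume that the design is deterministic.

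Let $\omega$ consist of the passwords and, for every unit $i$, the source selections, the background coins and the serial numbers $w_{\alpha,i}$. The remaining randomness consists of the link bits $z_{e,i}$ and the table bits $s_\alpha(w)(e)$. These are independent fair bits, independent of $\omega$.

Given $\omega$, these bits and $\theta$ affect the record only through the shares of executed nodes of $B$. By (2), each such share is $\theta\cdot\mathbf 1[\alpha=\alpha_0]$ plus a linear form in the bits. A *history* consists of $\omega$ and the list of these shares in order of execution. The next execution and its linear form are determined by $\omega$ and the preceding shares, in a way that does not depend on $\theta$. The history determines the record.

In the *ideal* experiment, every such share is a new fair coin. Consider a history with $h$ shares whose linear forms are linearly independent. It has probability $P(\omega)2^{-h}$ in the ideal experiment and in both real ones. The distance between $Q^0$ and $Q^1$ is therefore at most the ideal probability that the forms are dependent.

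Call a history *bad* if either of the following occurs for some sender $\alpha$.

1. Some $w_{\alpha,i}$ equals a serial number drawn for $\alpha$, or contained in the value of the variable of $\alpha$, in an earlier unit.
2. In the case of fixed designs, some intervention uses a packet of $\alpha$ with password $\pi_\alpha$.

For fixed and sequential designs, $w_{\alpha,i}$ is independent of the earlier units and must avoid at most $2(i-1)$ values. So the first event has ideal probability at most $kN^2/\ell$. A fixed design chooses its interventions independently of the passwords, so the second has probability at most $kN/m$. For interleaved designs there are no senders, and no history is bad.

It remains to show that the forms are independent in every history that is not bad. Suppose the forms of a nonempty set of executions sum to zero. Let $I$ be the largest index of a unit in this set. Let $S\subseteq B$ consist of the nodes whose executions in unit $I$ belong to the set. We show that $S$ is closed under the traversals of Definition 5 inside $B$.

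- Let $e$ be a link between $\alpha\in S$ and $\beta$. The bit $z_{e,I}$ occurs in the form of $\alpha$. It can be cancelled only by an execution of $\beta$ in unit $I$. So $\beta\in S$.
- Let $e$ be a coded arc $\alpha\to\beta$ with $\alpha\in S$. The form of $\alpha$ contains $s_\alpha(w_{\alpha,I})(e)$. Only executions of $\alpha$ and $\beta$ can use this bit. Since event 1 does not occur, none uses it before unit $I$. So $\beta\in S$.
- In the case of fixed designs, let $e$ be a coded arc $\alpha\to\beta$ with $\beta\in S$. Then $\beta$ received a packet of $\alpha$ with the correct password. Since event 2 does not occur, that packet was produced by an execution of $\alpha$ in unit $I$. The form of $\beta$ therefore contains $s_\alpha(w_{\alpha,I})(e)$, and the preceding argument gives $\alpha\in S$.

Any two nodes of $B$ are joined by traversals that stay inside $B$. Since $S$ is nonempty, $S=B$. Two conflicting nodes are then executed in unit $I$, contrary to Lemma 4(b). □

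A sequential experimenter can replay a packet in a later unit, but not in an earlier one. Around a cycle of the block, this forces all nodes into the same unit, where the conflict applies. This is why the sequential blocks are strongly connected components.

**Theorem 2 (completeness)** *Suppose **TEST** returns **FAIL**. Then there are $\varepsilon,\eta,c>0$ and finite domains for $\mathbf V\setminus\mathbf R$ such that the following holds for all large $D$. For suitable domains of size at most $D$ for $\mathbf R$, the guarantee in Definition 2 requires at least $cD^{1/3}$ units in the case of fixed designs, and at least $cD^{1/2}$ units in the case of sequential designs. In the case of interleaved designs, no number of units suffices, and the query is not identifiable.*

*Proof:* Let $q_0\ne q_1$ be the query values in Lemma 7. Put $\Delta=|q_0-q_1|$ and $\varepsilon=\Delta/3$. Let $\eta$ be half the smaller of the two values of $P(\delta)$.

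By induction on terms, decoding the value of a term in the encoded model gives its value in the mixed model with $r_\alpha=s_\alpha(w_\alpha)$. A constant is the decoding of no other value. So $P(\delta)$ and $P(\gamma\wedge\delta)$ are those of the mixed model, except that each $r_\alpha$ follows the empirical distribution of the table $s_\alpha$.

These empirical distributions tend to uniform in probability as $\ell\to\infty$. Hence, for all large $\ell$ and every $m$, with probability at least $0.95$ the encoded model has $P(\delta)\ge\eta$ and a query value within $\Delta/8$ of $q_\theta$.

Given an estimator with the required guarantee, guess $\theta$ by choosing the nearer of $q_0,q_1$. For each $\theta$ the guess is correct with probability at least $0.95\cdot\frac23>\frac58$. The distance between $Q^0$ and $Q^1$ must therefore exceed $1/4$.

Now apply Lemma 8. For fixed designs take $\ell=m^2$ and $m=\Theta(D^{1/3})$. For sequential designs take $m=1$ and $\ell=\Theta(D)$. These choices give the stated bounds. For interleaved designs the distance is zero for every $N$. In that case nothing is encoded, so $M^0(\xi)$ and $M^1(\xi)$ are two finite models with the same $P_*$ and different query values. □

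The theorem also holds among models whose experimental distributions are strictly positive. To see this, let each variable take a uniformly random value with a small private probability $\rho$. The probability of any counterfactual event changes by at most $|\mathbf V|\rho$. An experimenter can reproduce this noise by random interventions without leaving the class of designs, so Lemma 8 still applies.

We can now state the characterization.

**Theorem 3** *Let $G$ be an acyclic causal diagram, let $\mathbf R\subseteq\mathbf V$, and let $\gamma,\delta$ be counterfactual events, possibly nested, with $\delta$ consistent. For each of the three classes of designs, $P(\gamma\mid\delta)$ is testable uniformly in $\mathbf R$ if and only if $\gamma\wedge\delta$ is inconsistent or no block of a residual factor contains two conflicting nodes. This can be decided in polynomial time. Moreover, the following are equivalent:*

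1. *the query is identifiable from $P_*$;*
2. *$\gamma\wedge\delta$ is inconsistent, or no C-component of a residual factor contains two conflicting nodes;*
3. *the query is testable uniformly in $\emptyset$ by fixed designs;*
4. *the query is testable uniformly in $\mathbf V$ by interleaved designs.*

*Proof:* If $\gamma\wedge\delta$ is inconsistent, the query is zero and all the statements hold. Otherwise the first assertion follows from Theorems 1 and 2. The criterion requires two congruence closures, comparisons of terms stored with shared subterms, and reachability computations. Each takes polynomial time.

In statements 3 and 4 the blocks are the C-components, so both are equivalent to 2. If 2 holds, apply Lemma 2 with fixed designs and $\mathbf R=\emptyset$. The success probability of a fixed design is a function of $P_*$, so (1) gives identifiability. If 2 fails, the last assertion of Theorem 2 shows that the query is not identifiable. □

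For unnested $\gamma$ and empty $\delta$, the equivalence of 1 and 2 is the criterion of Theorem 5 in [Shpitser & Pearl, 2007], written in our notation. Identification of conditional and nested queries is treated there and in [Correa, Lee, & Bareinboim, 2021]. What Theorem 3 adds is the characterization of uniform testability for every $\mathbf R$ and each class of designs.

## 6 Conclusions

We have shown that one kind of conflict governs both identification and estimation from a bounded number of units. A conflict prevents identification when it lies in a C-component. It prevents sequential testing when it lies in a strongly connected component of links and rich arcs, and fixed testing when it lies in a connected one. From the diagram alone, an investigator can therefore tell whether a question can be answered at bounded cost by a preplanned trial, by a sequence of trials, or only by coordinating subjects while they are under study.

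The exponents $1/2$ and $1/3$ in Theorem 2 hold for every failing query, but we do not claim that they are sharp. Lemma 3 gives a query whose sequential exponent is $1$. Determining the exact exponent of each query remains open, as does the corresponding criterion when some variables cannot be manipulated.

## References

[Acharya et al., 2018] J. Acharya, A. Bhattacharyya, C. Daskalakis, and S. Kandasamy. Learning and testing causal models with interventions. *NeurIPS*. arXiv:1805.09697.

[Chandra & Merlin, 1977] A. K. Chandra and P. M. Merlin. Optimal implementation of conjunctive queries in relational data bases. *STOC*.

[Correa, Lee, & Bareinboim, 2021] J. D. Correa, S. Lee, and E. Bareinboim. Nested counterfactual identification from arbitrary surrogate experiments. *NeurIPS*. arXiv:2107.03190.

[Didelez, Dawid, & Geneletti, 2006] V. Didelez, A. P. Dawid, and S. Geneletti. Direct and indirect effects of sequential treatments. *UAI*.

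[Nelson & Oppen, 1980] G. Nelson and D. C. Oppen. Fast decision procedures based on congruence closure. *Journal of the ACM* 27.

[Park & Lee, 2026] M. W. Park and S. Lee. Counterfactual identification under Markov equivalence. arXiv:2612.36892.

[Patarin, 2008] J. Patarin. The "coefficients H" technique. *Selected Areas in Cryptography*.

[Pearl, 2000] J. Pearl. *Causality: Models, Reasoning, and Inference*. Cambridge University Press.

[Raghavan & Bareinboim, 2025] A. Raghavan and E. Bareinboim. Counterfactual realizability. *ICLR*.

[Raghavan & Bareinboim, 2026] A. Raghavan and E. Bareinboim. Causal identification from counterfactual data: completeness and bounding results. Preprint.

[Robins & Ritov, 1997] J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.

[Shpitser & Pearl, 2007] I. Shpitser and J. Pearl. What counterfactuals can be tested. *UAI*. arXiv:1206.5294.

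[Shpitser & Pearl, 2008] I. Shpitser and J. Pearl. Complete identification methods for the causal hierarchy. *Journal of Machine Learning Research* 9.

[Zeng et al., 2024] Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
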